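\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\AUC}{\mathrm{AUC}}
\newcommand{\Reg}{\mathrm{Reg}^{\mathrm{AUC}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Convergence Rates of\\ Bagged Regularized $k$-Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm BRDAD of Cai, Yang, Ma, and Hang scores anomalies by averaging weighted nearest-neighbor distances over disjoint subsamples, with weights learned by a convex program. We give a short, self-contained proof of their convergence rates, both for the AUC regret of the score and for the $L_1$-error of the associated density estimator. The learned weights are controlled by evaluating the objective at a single uniform weight vector. All the concentration comes from one moment generating function bound for the beta distribution, which is an instance of Jensen's inequality. Under the original assumptions, we obtain the rate $(\log n/n)^{1/(d+2)}$ with probability at least $1-2/n^2$. The proof applies to a range of bagging rounds that contains both the original choice and a single round.
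\end{abstract}

\noindent\textbf{Keywords:} anomaly detection, density estimation, weighted $k$-distances, bagging, surrogate risk minimization, convergence rates

\section{Introduction}\label{sec:intro}

Unsupervised anomaly detection seeks the atypical points of an unlabeled sample. Distance-based methods look for points that lie far from their nearest neighbors \citep{ramaswamy2000,gu2019}. They are closely tied to nearest-neighbor density estimation, whose theory is well developed when the number of neighbors and their weights are fixed in advance \citep{biau2011,biau2015,zhao2022}. Without labels, however, these parameters are hard to choose.

\citet{cai2025} learn the weights from the data by a convex program, called \emph{surrogate risk minimization} (SRM), and average the resulting distances over disjoint subsamples. This gives an anomaly score, \emph{bagged regularized $k$-distances for anomaly detection} (BRDAD), and a companion density estimator (BRDDE). Their main results, Theorems 2 and 3, concern Lipschitz densities on $[0,1]^d$ that are bounded away from zero. They bound the $L_1$-error of BRDDE and the AUC regret of BRDAD by a constant times $n^{-1/(d+2)}(\log n)^{(d+3)/(d+2)}$, with probability at least $1-4/n^2$. Their proof, the only one we know of, uses covering numbers of the class of balls, moments of all orders of roots of beta variables, and a detailed study of the SRM solution.

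The present paper proves both theorems without these tools. It makes three contributions.

\textit{(i)} We show that only two facts about the weights are needed: at the natural scale $k$, each weight is $O(1/k)$, and only the first $O(k)$ are nonzero. Both follow from an upper bound on the optimal value of SRM.

\textit{(ii)} We treat the weighted sum within a bag as one random variable and bound its exponential moments by convexity. The dependence between the neighbors never has to be examined.

\textit{(iii)} The shorter argument gives slightly more. It removes a factor $\log n$ from the stated rates, and it does not require the number of bagging rounds to grow.

Section \ref{sec:method} recalls the method. Section \ref{sec:results} states the theorems and relates the argument to earlier work. Section \ref{sec:error} states the intermediate estimates, Section \ref{sec:proofs} contains all the proofs, and Section \ref{sec:conclusion} concludes.

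\section{Methodology}\label{sec:method}

The estimators and assumptions are those of \citet{cai2025}, in lighter notation.

\subsection{Preliminaries}

The data are $n$ independent draws from a distribution $\PP$ with Lebesgue density $f$.

\begin{assumption}\label{asp:density}
The support of $f$ is $\X:=[0,1]^d$. There are positive constants $c_L,\underline c,\overline c$ such that $|f(x)-f(y)|\le c_L\|x-y\|_2$ and $\underline c\le f(x)\le\overline c$ for all $x,y\in\X$.
\end{assumption}

We write $\Ball(x,r)$ for a closed Euclidean ball, $V_d$ for the volume of $\Ball(0,1)$, and $\|g\|_1:=\int_\X|g|$. Let $[s]:=\{1,\dots,s\}$, and let $\W_s$ be the set of probability vectors in $\mathbb R^s$. The distance from $x$ to its $i$-th nearest point of a finite set $D$ is $R_i(x;D)$.

The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Here $C$ depends only on $d,c_L,\underline c,\overline c$ and the constant implicit in \eqref{eq:range} below. Throughout, $n$ is taken larger than a threshold that depends on the same quantities.

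\subsection{Bagged Regularized $k$-Distances}

Split the data at random into $2B$ disjoint subsets $D^1,\dots,D^B,\widetilde D^1,\dots,\widetilde D^B$ of size $s$, discarding any remainder. These subsets are independent i.i.d.\ samples from $\PP$. In round $b\in[B]$, SRM selects the weights
\begin{equation}\label{eq:srm}
w^{b,*}:=\argmin_{w\in\W_s}\ \lambda\|w\|_2+\sum_{i=1}^s w_i a_i^b,
\qquad \lambda:=\sqrt{\frac{\log s}{B}},
\qquad a_i^b:=\frac1s\sum_{X\in D^b}R_i(X;D^b).
\end{equation}
The minimizer is unique because the objective is strictly convex on $\W_s$. The remaining subsets supply the distances. The BRDAD score is
\[
R^*(x):=\frac1B\sum_{b=1}^B\sum_{i=1}^s w_i^{b,*}R_i(x;\widetilde D^b),
\]
and points with large scores are declared anomalous. The BRDDE is
\[
f^*(x):=\frac1{V_d}\Bigl(\frac{\gamma^*}{R^*(x)}\Bigr)^d,
\qquad
\gamma^*:=\frac1B\sum_{b=1}^B\sum_{i=1}^s w_i^{b,*}\gamma_{s,i},
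\qquad
\gamma_{s,i}:=\frac{\Gamma(i+1/d)\,\Gamma(s+1)}{\Gamma(i)\,\Gamma(s+1+1/d)}.
\]
We only use the fact that $\gamma_{s,i}=\E U^{1/d}$ for $U\sim\mathrm{Beta}(i,s+1-i)$.

\section{Theoretical Results}\label{sec:results}

Put $h:=(\log n/n)^{1/(d+2)}$. We allow any $s$ and $B$ with $2Bs\le n$ and
\begin{equation}\label{eq:range}
Bs\asymp n,\qquad 1\le B\le\frac1{h^2\log n}.
\end{equation}
The choice made by \citet{cai2025} is
\begin{equation}\label{eq:original}
s\asymp(n/\log n)^{\frac{d+1}{d+2}}=h^{-(d+1)},
\qquad
B\asymp n^{\frac1{d+2}}(\log n)^{\frac{d+1}{d+2}}=h^{-1}\log n.
\end{equation}
It satisfies \eqref{eq:range} for large $n$, and their rate equals $h\log n$. The two theorems below therefore contain their Theorems 2 and 3.

\subsection{Huber Contamination Model}

\begin{assumption}\label{asp:huber}
For some $\Pi\in(0,1)$ we have $\PP=(1-\Pi)\PP_0+\Pi\PP_1$, where the law $\PP_0$ of the normal instances has a density $f_0$ and the law $\PP_1$ of the anomalies is uniform on $\X$.
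\end{assumption}

For a measurable score $r:\X\to\mathbb R$ and independent $X\sim\PP_1$ and $X'\sim\PP_0$, let
\[
\AUC(r):=\Pr\bigl(r(X)>r(X')\bigr)+\tfrac12\Pr\bigl(r(X)=r(X')\bigr).
\]
The AUC regret of $r$ is $\Reg(r):=\sup_{r'}\AUC(r')-\AUC(r)$.

\subsection{Convergence Rates of BRDDE}

\begin{theorem}\label{thm:density}
Let Assumption \ref{asp:density} and \eqref{eq:range} hold. For all sufficiently large $n$, with probability at least $1-2/n^2$,
\[
\|f^*-f\|_1\lesssim(\log n/n)^{1/(d+2)}.
\]
\end{theorem}

\subsection{Convergence Rates of BRDAD}

\begin{theorem}\label{thm:auc}
Let Assumptions \ref{asp:density} and \ref{asp:huber} and \eqref{eq:range} hold. For all sufficiently large $n$, with probability at least $1-2/n^2$,
\[
\Reg(R^*)\lesssim\frac1{1-\Pi}\,(\log n/n)^{1/(d+2)}.
\]
\end{theorem}

\subsection{Comments and Discussions}

\paragraph{What is borrowed.}
We keep the outline of \citet{cai2025}: condition on the subsets that determine the weights, pass from distances to the beta-distributed masses of the corresponding balls, discretize $\X$, treat a boundary strip separately, and deduce the AUC bound from the $L_1$ bound. The optimality condition for \eqref{eq:srm}, including the fact that its multiplier is the optimal value, is due to \citet[Theorem 3.1]{anava2016}. The facts about uniform order statistics are classical \citep[see][Chapter 1]{biau2015}, as is symmetrization. We claim no novelty for Lemma \ref{lem:beta}; finer beta tail bounds are given by \citet{skorski2023} and \citet{henzi2023}. Proposition \ref{pro:auc} is a version for densities of the plug-in bound of bipartite ranking \citep{clemencon2011,agarwal2013}. Apart from textbook properties of the beta distribution, everything we use is proved below.

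\paragraph{What is simplified.}
The main savings occur in two places. The first is the analysis of the weights. \citet[Proposition 5 and Lemma 19]{cai2025} verify four groups of conditions by estimating, from both sides, sums that arise in the explicit SRM solution. Proposition \ref{pro:weights} replaces this with one evaluation of the objective.

The second is concentration. Their Lemmas 14--17 pass from Skorski's cumulant bound to all central moments of a beta variable, then by Gautschi's inequality to those of its $d$-th root, and then back to exponential moments. They average over the bags separately for each neighbor rank, which requires $B\gtrsim\log n$. In Proposition \ref{pro:conc}, the inequality $|u^{1/d}-1|\le|u-1|$ disposes of the root, and symmetrization makes it unnecessary to approximate $\gamma_{s,i}$.

In addition, one grid replaces the covering numbers, and the bias needs no separate treatment of the smallest ranks.

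\paragraph{What is gained.}
The saving of a logarithm is minor: under \eqref{eq:original}, it can also be read off the intermediate bounds of \citet{cai2025}. The wider range \eqref{eq:range} includes every fixed $B$, and in particular the values $1$, $5$, and $10$ used in their benchmark comparison. For other nearest-neighbor rules whose rates survive splitting of the data, see \citet{ryu2022}.

\section{Error Analysis}\label{sec:error}

From now on, Assumption \ref{asp:density} and \eqref{eq:range} are in force. The natural number of neighbors in a bag is $k:=\lceil sh^d\rceil$. Since $nh^{d+2}=\log n$, we have $sh^d\asymp(\log n)/(Bh^2)\ge(\log n)^2$. In particular $s\gtrsim h^{-d}$, so $\log s\asymp\log n$. It follows that
\begin{equation}\label{eq:scales}
k\gtrsim(\log n)^2,\qquad
(k/s)^{1/d}\asymp h,\qquad
\frac{\lambda}{\sqrt k}\asymp\sqrt{\frac{\log n}{Bk}}\asymp h.
\end{equation}
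We use the grid $G:=\{0,1/n,\dots,1\}^d$ and the ball masses $U_i(x;D):=\PP\bigl(\Ball(x,R_i(x;D))\bigr)$.

\subsection{Analysis for the Surrogate Risk Minimization}

To control the weights, it suffices to know the distances up to constant factors.

\begin{proposition}\label{pro:dist}
With probability at least $1-1/n^2$, we have $R_i(x;D)\asymp(i/s)^{1/d}$ for all $x\in\X$, all $2B$ subsets $D$, and all $i$ with $16(d+4)\log n\le i\le s$.
\end{proposition}

\begin{proposition}\label{pro:weights}
There is a constant $M\in\mathbb N$ such that, on the event of Proposition \ref{pro:dist}, each of the vectors $w=w^{b,*}$ satisfies
\begin{equation}\label{eq:flat}
w_i\le M/k\quad\text{for all }i,\qquad\qquad w_i=0\quad\text{for }i>Mk.
\end{equation}
\end{proposition}

Note that $Mk\le s$ for large $n$, by \eqref{eq:scales}.

\subsection{Analysis for the Sampling Error}

For weights of this kind, the analogue of the score with $U_i^{1/d}$ in place of $R_i$ is sharply concentrated.

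\begin{proposition}\label{pro:conc}
Let $w^1,\dots,w^B\in\W_s$ be deterministic vectors satisfying \eqref{eq:flat}, and put
\[
Z(x):=\frac1B\sum_{b=1}^B\sum_{i=1}^s w_i^b\,U_i(x;\widetilde D^b)^{1/d},
\qquad
\gamma:=\frac1B\sum_{b=1}^B\sum_{i=1}^s w_i^b\gamma_{s,i}.
\]
Then $\max_{x\in G}|Z(x)-\gamma|\lesssim h^2$ with probability at least $1-1/n^2$.
\end{proposition}

\subsection{Analysis for the AUC Regret}

The last estimate is deterministic.

\begin{proposition}\label{pro:auc}
Let Assumption \ref{asp:huber} hold. If $g\in L_1(\X)$ is a strictly decreasing function of a score $r$, then $\Reg(r)\le\|g-f\|_1/(1-\Pi)$.
\end{proposition}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs Related to Section \ref{sec:error}}

We start with three standard facts. Let $x\in\X$, and let $D$ be one of the $2B$ subsets. Put $\phi:=(V_df)^{1/d}$, which is Lipschitz on $\X$ because $f$ is Lipschitz and $f\ge\underline c$.

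\begin{enumerate}
\item[(F1)] \emph{The function $R_i(\cdot\,;D)$ is $1$-Lipschitz.} This holds because $\Ball(x,r)\subset\Ball(y,r+\|x-y\|_2)$.

\item[(F2)] \emph{For $0\le r\le\sqrt d$ we have $\PP(\Ball(x,r))^{1/d}\asymp r$. If moreover $\Ball(x,r)\subset\X$, then}
\[
\bigl|\PP(\Ball(x,r))^{1/d}-\phi(x)r\bigr|\lesssim r^2.
\]
Indeed, $\Ball(x,r)\cap\X$ has volume at most $V_dr^d$ and contains the cube $x+(r/\sqrt d)(\X-x)$. If $\Ball(x,r)\subset\X$, the mean value theorem for integrals gives $\PP(\Ball(x,r))^{1/d}=\phi(y)r$ for some $y\in\Ball(x,r)$.

\item[(F3)] \emph{We have $U_i(x;D)\sim\mathrm{Beta}(i,s+1-i)$.} By the probability integral transform, $U_i(x;D)$ is the $i$-th smallest of $s$ independent uniform variables on $[0,1]$.
\end{enumerate}

The next lemma is our only source of concentration.

\begin{lemma}\label{lem:beta}
Let $U\sim\mathrm{Beta}(i,s+1-i)$ and $\Delta:=(s+1)U-i$. Then $\E e^{\theta\Delta}\le e^{i\theta^2}$ for $|\theta|\le1/2$.
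\end{lemma}

\begin{proof}
Let $S_j$ be the partial sums of independent standard exponential variables. We may take $U=S_i/S_{s+1}$, and this ratio is independent of $S_{s+1}$. Hence $\E[S_i\mid U]=(s+1)U$, and Jensen's inequality gives
\[
\E e^{\theta\Delta}\le\E e^{\theta(S_i-i)}=e^{-i\theta}(1-\theta)^{-i}\le e^{i\theta^2}.
\]
The last step uses $-\log(1-\theta)\le\theta+\theta^2$ for $|\theta|\le1/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:dist}]
By (F3), Markov's inequality, and Lemma \ref{lem:beta} with $\theta=\pm1/4$,
\[
\Pr\bigl(|(s+1)U_i(x;D)-i|>i/2\bigr)\le2e^{-i/16}\le2n^{-(d+4)}.
\]
There are at most $n(n+1)^d$ triples $(D,i,x)$ with $x\in G$. So with probability at least $1-1/n^2$, all of them satisfy $U_i(x;D)\asymp i/s$, and hence $R_i(x;D)\asymp(i/s)^{1/d}$ by (F2). By (F1), moving from any $x\in\X$ to a nearest grid point changes $R_i$ by at most $\sqrt d/n$. This is negligible compared with $(i/s)^{1/d}\ge(\log n)/n$.
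\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:weights}]
Fix $b$ and write $w=w^{b,*}$ and $a_i=a_i^b$. The $a_i$ are nonnegative and nondecreasing, and $a_i\asymp(i/s)^{1/d}$ for $i\ge k$ by Proposition \ref{pro:dist}. Let $\mu$ be the optimal value in \eqref{eq:srm}. Comparing $w$ with the uniform weights on $[k]$ and using \eqref{eq:scales}, we get
\[
\lambda\|w\|_2\le\mu\le\lambda/\sqrt k+a_k\lesssim h.
\]
Suppose that $w_i>0$, and let $e_i$ be the $i$-th unit vector. Then $w+t(e_i-w)\in\W_s$ for small $|t|$, so the derivative of the objective along this line vanishes at $t=0$. This says that
\[
\lambda w_i/\|w\|_2+a_i=\mu.
\]
Both terms on the left are nonnegative, so each is at most $\mu$. The first term gives
\[
w_i\le\mu\|w\|_2/\lambda\le\mu^2/\lambda^2\lesssim1/k.
\]
For $i\ge k$, the second gives $(i/s)^{1/d}\lesssim\mu\lesssim(k/s)^{1/d}$, that is, $i\lesssim k$.
\end{proof}

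\begin{proof}[Proof of Proposition \ref{pro:conc}]
Fix $x\in G$. Write $U_{b,i}:=U_i(x;\widetilde D^b)$, $\Delta_{b,i}:=(s+1)U_{b,i}-i$, and $t_i:=i/(s+1)$, and let
\[
Y_b:=\sum_{i\le Mk}w_i^bU_{b,i}^{1/d},\qquad y_b:=\sum_{i\le Mk}w_i^bt_i^{1/d}.
\]
The $Y_b$ are independent, and $Z(x)-\gamma=\frac1B\sum_b(Y_b-\E Y_b)$ by (F3). Apply $|u^{1/d}-1|\le|u-1|$ to $u=U_{b,i}/t_i=1+\Delta_{b,i}/i$. Together with \eqref{eq:flat}, this gives
\[
|Y_b-y_b|\le\sum_{i\le Mk}\alpha_i|\Delta_{b,i}|,
\qquad\text{where }\alpha_i:=\frac Mk\cdot\frac{t_i^{1/d}}{i}.
\]
Since $\sum_{i\le Mk}i^{1/d-1}\le d(Mk)^{1/d}$, the total $\sigma:=\sum_{i\le Mk}\alpha_i$ satisfies $\sigma\lesssim h/k$.

Let $0<\theta\le1/2$. The function $\cosh$ is even, convex, and increasing on $[0,\infty)$, so Lemma \ref{lem:beta} yields
\[
\E\cosh\frac{\theta(Y_b-y_b)}{\sigma}
\le\sum_{i\le Mk}\frac{\alpha_i}{\sigma}\,\E\cosh(\theta\Delta_{b,i})
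\le e^{Mk\theta^2}.
\]
To center at the mean, let $Y_b'$ be an independent copy of $Y_b$. Then
\[
\E\exp\Bigl(\pm\frac{\theta(Y_b-\E Y_b)}{2\sigma}\Bigr)
\le\E\cosh\frac{\theta(Y_b-Y_b')}{2\sigma}
\le\E\cosh\frac{\theta(Y_b-y_b)}{\sigma}
\le e^{Mk\theta^2}.
\]
The first step is Jensen's inequality and the symmetry of $Y_b-Y_b'$. The second is convexity, since $(Y_b-Y_b')/2$ is the midpoint of $Y_b-y_b$ and $y_b-Y_b'$. Multiplying over $b$ and applying Markov's inequality, we obtain
\[
\Pr\bigl(|Z(x)-\gamma|>4\sigma Mk\theta\bigr)\le2e^{-BMk\theta^2}.
\]
Choose $\theta$ so that $BMk\theta^2=(d+3)\log n$. By \eqref{eq:scales} we have $\theta\asymp h$, so $\theta\le1/2$ for large $n$ and $4\sigma Mk\theta\lesssim h^2$. A union bound over the $(n+1)^d$ points of $G$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:auc}]
For a score $\rho$ and $q\in L_1(\X)$, define
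\[
A(\rho,q):=\iint_{\X^2}\sgn\bigl(\rho(x)-\rho(y)\bigr)\,q(y)\,dx\,dy.
\]
This is linear in $q$, and $|A(\rho,q)|\le\|q\|_1$. Exchanging $x$ and $y$ shows that
\[
A(\rho,q)=\frac12\iint_{\X^2}\sgn\bigl(\rho(x)-\rho(y)\bigr)\bigl(q(y)-q(x)\bigr)\,dx\,dy.
\]
Hence $A(\rho,1)=0$. Moreover, $\rho=r$ maximizes $A(\rho,g)$, because it turns the integrand into $|g(y)-g(x)|$. For every $\rho$, therefore,
\[
A(\rho,f)-A(r,f)\le A(\rho,g)-A(r,g)+2\|g-f\|_1\le2\|g-f\|_1.
\]
Finally, $f=(1-\Pi)f_0+\Pi$ almost everywhere on $\X$, so
\[
\AUC(\rho)=\frac12+\frac{A(\rho,f_0)}2=\frac12+\frac{A(\rho,f)}{2(1-\Pi)}.\qedhere
\]
\end{proof}

\subsection{Proofs Related to Section \ref{sec:results}}

\begin{proof}[Proof of Theorem \ref{thm:density}]
The weights $w^{b,*}$ depend only on $D^1,\dots,D^B$. Condition on these subsets and apply Proposition \ref{pro:conc} with $w^b=w^{b,*}$ whenever \eqref{eq:flat} holds for all $b$. This shows that the probability that \eqref{eq:flat} holds for all $b$ while
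\begin{equation}\label{eq:Z}
\max_{x\in G}|Z(x)-\gamma^*|\lesssim h^2
\end{equation}
fails is at most $1/n^2$. By Propositions \ref{pro:dist} and \ref{pro:weights}, the distance bounds, \eqref{eq:flat}, and \eqref{eq:Z} therefore hold together with probability at least $1-2/n^2$. We work on this event.

\emph{Bounds on the whole cube.}
Only ranks $i\le Mk$ carry weight, and for these there is a constant $C$ such that
\begin{equation}\label{eq:radius}
R_i(x;\widetilde D^b)\le R_{Mk}(x;\widetilde D^b)\le Ch,\qquad x\in\X,\ b\in[B].
\end{equation}
By \eqref{eq:flat}, at least half of the weight in each bag lies on ranks $i>k/(2M)$. As $k\gtrsim(\log n)^2$, Proposition \ref{pro:dist} applies to these ranks and gives $R^*\gtrsim h$ on $\X$. By Jensen's inequality, $\gamma_{s,i}\le(i/s)^{1/d}$, so $\gamma^*\lesssim h$. Consequently $f^*\lesssim1$ on $\X$.

\emph{The interior.}
Let $x\in G\cap[Ch,1-Ch]^d$. By \eqref{eq:radius}, every ball that contributes to $Z(x)$ lies in $\X$ and has radius at most $Ch$. Averaging (F2) over these balls gives $|Z(x)-\phi(x)R^*(x)|\lesssim h^2$. With \eqref{eq:Z}, this yields
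\begin{equation}\label{eq:key}
|\gamma^*-\phi(x)R^*(x)|\lesssim h^2.
\end{equation}
By (F1), the product $\phi R^*$ has Lipschitz constant $O(1)$ on $\X$. Since $1/n\le h^2$, the bound \eqref{eq:key} extends from the grid to every $x$ in $\X_h:=[2Ch,1-2Ch]^d$. Dividing by $R^*(x)\gtrsim h$, we find
\[
\bigl|(V_df^*(x))^{1/d}-(V_df(x))^{1/d}\bigr|\lesssim h,\qquad x\in\X_h.
\]
Both $f^*$ and $f$ are $O(1)$, so $|f^*-f|\lesssim h$ on $\X_h$.

\emph{The boundary strip.}
The set $\X\setminus\X_h$ has volume at most $4dCh$, and $|f^*-f|\lesssim1$ there. Adding the two contributions gives $\|f^*-f\|_1\lesssim h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:auc}]
On the event of the preceding proof, $R^*>0$ and $f^*=(\gamma^*/R^*)^d/V_d$ is a strictly decreasing function of $R^*$. Proposition \ref{pro:auc} then gives $\Reg(R^*)\le\|f^*-f\|_1/(1-\Pi)\lesssim h/(1-\Pi)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

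The rates of BRDDE and BRDAD have a simple explanation. For every $B$ in the range \eqref{eq:range}, the two terms of the SRM objective balance at the radius $h=(\log n/n)^{1/(d+2)}$, which forces the weights to spread over about $sh^d$ neighbors. For any such weights, the relative bias and the relative sampling error of the bagged distance are both $O(h)$ outside a boundary strip of volume $O(h)$. This bounds the $L_1$-error, which in turn bounds the AUC regret.

\end{document}
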